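\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\vara}{\mathrm{var}}
\newcommand{\ulambda}{\underline{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the asymptotic Peskun ordering\\
and its exact range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic Peskun ordering of Gagnon and Maire compares the asymptotic
variances of two reversible samplers whose transition probabilities are ordered
only on a set that carries most of the mass. We prove it in a few lines by
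truncating the solution of one Poisson equation. The proof uses the
Cauchy--Schwarz and H\"older inequalities, and it involves one spectral gap where
the original involves four. The original statement needs a correction: a square
is missing from its moment condition, and a six-state example shows that it is
false as printed for some values of its parameters. We prove the printed statement
for exactly those parameter values for which it is true, and the statement with
the square restored for all values. Both follow from a single non-asymptotic
inequality.
\end{abstract}

\noindent\emph{Keywords:} asymptotic variance; Dirichlet form; Markov chain Monte
Carlo methods; Poisson equation; spectral gap.

\section{Introduction}\label{sec:intro}

\subsection{Peskun ordering: the classical and asymptotic versions}

Suppose that two Markov chain Monte Carlo samplers are available for a target
distribution $\pi$ with finite support $\X$, and that we must choose one of them
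to estimate an expectation $\pi f$. The usual criterion is the asymptotic variance
$\vara(f,P)$ of the time averages of $f$ under the kernel $P$. We take the kernels
being compared to be irreducible, aperiodic and $\pi$-reversible, and $f$ to be
\emph{standardized}, meaning that $\pi f=0$ and $\pi(f^2)=1$. The following
comparison is due to \citet{peskun} for $\omega=1$; for general $\omega$, see
\citet{cps} and \citet{alv}.

\begin{Theorem}[Classical ordering]\label{thm:peskun}
Let $\omega>0$. If $P_1(x,y)\ge\omega P_2(x,y)$ whenever $x\ne y$, then
$1+\vara(f,P_1)\le\{1+\vara(f,P_2)\}/\omega$ for every standardized $f$.
\end{Theorem}

Motivated by lifted samplers, \citet{gm} proposed an asymptotic version in which
the kernels need only be ordered on a \emph{control subset} whose mass tends to
one. Their proof restricts both kernels to that subset and passes to the lazy
versions of the four resulting chains. It then cuts each autocovariance series at
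a suitable lag, matches paths that stay in the interior of the subset, and bounds
the tails of the series with four spectral gaps. Theorem~\ref{thm:peskun} is
applied to the restricted chains, and the result is transferred back to the
original kernels. We know of no other proof.

\subsection{Our proposal: a proof by truncation}

We work directly with the two given kernels. The asymptotic variance under $P_1$
is determined by the solution of a Poisson equation. We truncate this solution and
use it as a test function for $P_2$. One estimate bounds the Dirichlet form of the
truncated function, a second bounds what truncation has removed, and their sum
gives the ordering. The argument uses no restricted or lazy chains and no paths.
It does not rely on Theorem~\ref{thm:peskun}, which it contains as a special case.

The main theorem of \citet[Theorem~3]{gm} cannot be proved in full as printed,
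because it is false for part of its parameter range.\footnote{Statements and
numbering refer to the revised text of arXiv:2003.05492, in which the hypotheses
involve the interior of the control subset. We have not compared that text with
the typeset journal version.} Their error bound contains the square of a norm of
$f$, and the square is dropped when the bound is applied. We prove the theorem over
the whole range with the square restored, and we determine exactly when the square
can be omitted. Our result also covers every situation in which their error bound
tends to zero.

\subsection{Related work}

The ingredients are known. Proving Theorem~\ref{thm:peskun} through a variational
formula for the asymptotic variance is standard; see \citet{cps}, \citet{alv} and
the exposition of \citet{sherlock}. \citet[Section~4]{av} observed that it suffices
to compare the Dirichlet forms at solutions of Poisson equations. The closest
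antecedent of our first estimate is \citet[Remark~34]{alpwa}, where two Dirichlet
forms are compared up to the mass of an exceptional set times a squared
oscillation. Those authors use the comparison to obtain convergence rates, and
mention that they did not find an elegant counterpart for asymptotic variances.
Truncation is likewise a familiar device in the theory of weak Poincar\'e
inequalities; see \citet[Section~2.2]{alpwb} and the references there. Our
contribution is to combine these ideas into a proof of the asymptotic ordering, and
to show that the resulting condition is sharp.

\subsection{Organization of the paper}

Section~\ref{sec:main} recalls the statement of \citet{gm} and presents our results.
Section~\ref{sec:example} gives the example that marks their limits, and
Section~\ref{sec:discussion} comments on the consequences. The proofs are in
Appendix~\ref{sec:proofs}. The proof of the ordering is contained in
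Appendix~\ref{sec:proofs_main} and does not depend on the example.

\section{The asymptotic ordering from a single inequality}\label{sec:main}

We first fix notation. Scalar products and $p$-norms are weighted by the target
distribution. The Dirichlet form and the (right) spectral gap of $P_i$ are
\[
 \D_i(g):=\ip{g}{(I-P_i)g}
 =\frac12\sum_{x,y}\pi(x)P_i(x,y)\{g(x)-g(y)\}^2,
 \qquad
 \lambda_i:=\min_{\pi g=0,\ \|g\|_2=1}\D_i(g)\in(0,2].
\]
Throughout, $\delta>0$ is fixed and $\theta:=\delta/(2+\delta)\in(0,1)$.

In the asymptotic setting, the state-space $\X_n$, the target $\pi_n$, the kernels
$P_{1,n},P_{2,n}$, the standardized function $f_n$ and the control subset
$S_n\subset\X_n$ all depend on $n$.

\begin{Assumption}[Ordering on the control subset]\label{ass:1}
There are numbers $\omega(n)>0$, converging to some
$\overline\omega\in(0,\infty)$, such that
$P_{1,n}(x,y)\ge\omega(n)P_{2,n}(x,y)$ for all distinct $x,y\in S_n$.
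\end{Assumption}

We say that \emph{the asymptotic ordering holds} if, for each
$\epsilon\in(0,\overline\omega)$ and all sufficiently large $n$,
\begin{equation}\label{eq:order}
 \vara(f_n,P_{1,n})\le\frac{\vara(f_n,P_{2,n})}{\overline\omega-\epsilon}
 +\frac12\left(\frac1{\overline\omega-\epsilon}+\frac1{\overline\omega}\right)
 -1+\frac\epsilon2 .
\end{equation}

The hypotheses of \citet{gm} involve two further quantities. The first is
$\zeta_n:=1-\pi_n(S_n^\circ)$, where the interior
$S_n^\circ:=\{x\in S_n:P_{i,n}(x,S_n)=1\}$ is assumed not to depend on $i$. The
second is $\ulambda(n)$, the smallest of the spectral gaps of $P_{1,n}$, $P_{2,n}$
and their restrictions to $S_n$, which reject every move out of $S_n$. Their
Theorem~3 asserts that the asymptotic ordering holds under Assumption~\ref{ass:1}
(with $\omega(n)\le1$) if, for some $\gamma\in(0,\theta)$,
\begin{align}
 \|f_n\|_{2+\delta}&=o\big(\zeta_n^{-\gamma}\big),\label{eq:moment}\\
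 \zeta_n&=o\big(\ulambda(n)^{3/(\theta-\gamma)}\big).\label{eq:gap}
\end{align}
Their Theorem~2 is the special case in which $\inf_n\ulambda(n)>0$.

To explain our approach, we drop the index $n$ and set
\[
 \sigma_i:=\left(\frac{1+\vara(f,P_i)}{2}\right)^{1/2}\ge\frac1{\sqrt2}.
\]
The number $\sigma_i$ is the largest value of $\ip fg$ subject to $\D_i(g)\le1$.
Let $g$ be the centred maximizer for $P_1$. If the kernels were ordered everywhere,
we would have $\D_2(g)\le1/\omega$ and hence Theorem~\ref{thm:peskun}. When they
are ordered only on $S$, the obstacle is that $g$ may have large increments across
the rare transitions with an endpoint outside $S$. Truncating $g$ caps those
increments and enlarges no others. It also changes $\ip fg$ very little, since the
spectral gap of $P_1$ prevents $g$ from being large on a set of appreciable mass.
This leads to the following inequality.

\begin{Theorem}[A non-asymptotic ordering]\label{thm:finite}
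Let $S\subset\X$ and $\omega>0$, and suppose that $P_1(x,y)\ge\omega P_2(x,y)$ for
all distinct $x,y\in S$. For a standardized $f$, define
\begin{equation}\label{eq:r}
 \eta:=1-\pi(S),\qquad
 r:=\frac{\|f\|_{2+\delta}\;\eta^{\theta/2}}{\lambda_1^{(1+\theta)/2}}.
\end{equation}
Then, for every $s>0$,
\begin{equation}\label{eq:finite}
 \sigma_1\le\left(\frac1\omega+4s^2\right)^{1/2}\sigma_2+\frac{r}{s^{\theta}}.
\end{equation}
\end{Theorem}

Taking $S=\X$ and $s\to0$ recovers Theorem~\ref{thm:peskun}. Letting $n\to\infty$
first gives the asymptotic version, in which $\eta_n$ and $r_n$ denote the
quantities \eqref{eq:r} at index $n$.

\begin{Theorem}[The asymptotic ordering]\label{thm:asymptotic}
If Assumption~\ref{ass:1} holds and $r_n\to0$, then
\begin{equation}\label{eq:limsup}
 \limsup_{n\to\infty}\frac{1+\vara(f_n,P_{1,n})}{1+\vara(f_n,P_{2,n})}
 \le\frac1{\overline\omega},
\end{equation}
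and the asymptotic ordering \eqref{eq:order} holds.
\end{Theorem}

The condition $r_n\to0$ involves neither the interior of $S_n$ nor any spectral gap
other than that of $P_{1,n}$. Comparing exponents translates it into the terms of
\citet{gm}. Put
\[
 \gamma^*:=\frac{\theta(2-\theta)}{5-\theta}.
\]

\begin{Corollary}[The theorems of Gagnon and Maire]\label{cor:gm}
Let Assumption~\ref{ass:1} hold and let $\gamma\in(0,\theta)$. The asymptotic
ordering holds in each of the following cases:
\begin{itemize}
\item[(i)] $\|f_n\|_{2+\delta}^2=o(\zeta_n^{-\gamma})$ and \eqref{eq:gap} holds;
\item[(ii)] \eqref{eq:moment} and \eqref{eq:gap} hold, and $\gamma\le\gamma^*$;
\item[(iii)] \eqref{eq:moment} holds, $\inf_n\lambda_1(n)>0$, and
$\gamma\le\theta/2$.
\end{itemize}
\end{Corollary}

Case (i) is their Theorem~3 with the square restored. Cases (ii) and (iii) give
their Theorems~3 and~2 as printed, for the stated values of $\gamma$. We show in
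Section~\ref{sec:example} that the printed statements fail for all remaining values.

Nothing that the original argument establishes is lost. Up to a bounded factor, the
error bound in \citet[Lemma~5]{gm} is
\begin{equation}\label{eq:gm_error}
 \varrho^2\,\|f_n\|_{2+\delta}^2\,\zeta_n^{\theta}
 +\frac{2}{\ulambda(n)}\exp\{-\varrho\,\ulambda(n)/2\},
\end{equation}
where $\varrho=\varrho(n)$ is the lag at which the series are cut. The proofs of
their Theorems~2 and~3 control the first term with $\|f_n\|_{2+\delta}$ in place of
its square. If \eqref{eq:gm_error} itself tends to zero for some choice of lags,
then $\varrho\,\ulambda(n)\to\infty$ because $\ulambda(n)\le2$. It follows that
$r_n^2\le2\|f_n\|_{2+\delta}^2\,\zeta_n^\theta/\ulambda(n)^2\to0$, and
Theorem~\ref{thm:asymptotic} applies.

\section{Sharpness: a six-state case study}\label{sec:example}

We construct two kernels that agree on the control subset, while $P_2$ moves faster
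along a detour through its complement. The detour helps the chain to reach a rare
state at which $f$ is large.

Fix $a\in[0,1)$. Let $t=t_n>0$ tend to zero and let $m:=t^{1-a}\ge t$, with $t$
small enough that $m\le1/30$. Take $\X=\{0,1,\ldots,5\}$ and $S=\X\setminus\{3\}$.
With $w:=(1-12t-m)/2$, define $\pi$ and a centred function $F$ by
\[
\begin{array}{c|cccccc}
 x&0&1&2&3&4&5\\\hline
 \pi(x)&w&w&4t&4t&4t&m\\
 \pi(x)F(x)&1/2&-1/2-\sqrt t&0&0&0&\sqrt t
\end{array}
\]
and put $f_n:=F/\|F\|_2$. For $i\in\{1,2\}$, define symmetric edge weights by
\[
 c_i(0,1)=\tfrac14,\qquad c_i(1,2)=c_i(2,4)=c_i(4,5)=t,\qquad
 c_i(2,3)=c_i(3,4)=i\,t,
\]
all other weights being zero. The weights at each $x$ sum to at most $\pi(x)$. We
may therefore set $P_{i,n}(x,y):=c_i(x,y)/\pi(x)$ for $y\ne x$ and put the
remaining mass on the diagonal. Both kernels are $\pi$-reversible and irreducible,
and they are aperiodic since $P_{i,n}(0,0)>0$. Assumption~\ref{ass:1} holds with
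$\omega(n)=1$. The interior is $\{0,1,5\}$ for both kernels, and we have
$\eta_n=4t$ and $\zeta_n=12t$.

\begin{Proposition}\label{prop:example}
In this example, with $b:=\{\theta-a(1+\theta)\}/2$,
\[
 \frac{1+\vara(f_n,P_{1,n})}{1+\vara(f_n,P_{2,n})}=\frac{22}{21},\qquad
 \ulambda(n)\ge\frac{t^a}{41},\qquad
 \|f_n\|_{2+\delta}=O(1+t^{-b}).
\]
In particular, \eqref{eq:order} fails for every $n$ when $\epsilon<1/22$.
\end{Proposition}

Suitable choices of $a$ now show that the conditions of Section~\ref{sec:main}
cannot be relaxed in the following sense.

\begin{Corollary}\label{cor:sharp}
Let $\delta>0$. Each of the following is compatible with Assumption~\ref{ass:1} and
the failure of the asymptotic ordering:
\begin{itemize}
\item[(i)] $r_n=O(1)$ and $\zeta_n\to0$;
\item[(ii)] \eqref{eq:moment} and \eqref{eq:gap}, for any given
$\gamma\in(\gamma^*,\theta)$;
\item[(iii)] \eqref{eq:moment}, $\zeta_n\to0$ and $\inf_n\ulambda(n)>0$, for any
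given $\gamma\in(\theta/2,\theta)$.
\end{itemize}
\end{Corollary}

For instance, with fourth moments ($\delta=2$), the printed Theorem~3 of
\citet{gm} allows any $\gamma\in(0,1/2)$, and it is true precisely when
$\gamma\le1/6$.

\section{Discussion}\label{sec:discussion}

We have obtained the asymptotic Peskun ordering by adding one truncation to the
variational proof of the classical ordering. The control subset enters only through
its mass, and the only mixing assumption concerns the sampler that is claimed to be
better.

The missing square is harmless when $\eta_n$ decays exponentially while
$1/\lambda_1(n)$ and $\|f_n\|_{2+\delta}$ grow at most polynomially, because
$r_n\to0$ in that case. This is the regime of the Ising model studied by
\citet[Section~5]{gm}. There, the spectral gaps of the unrestricted kernels are
bounded analytically, but those of the restricted kernels are only examined
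numerically. Theorem~\ref{thm:asymptotic} does not involve the restricted kernels,
so their application no longer depends on that numerical evidence.

\begin{thebibliography}{9}

\bibitem[Andrieu et~al.(2022a)]{alpwa}
Andrieu, C., Lee, A., Power, S. and Wang, A.~Q. (2022a).
Comparison of Markov chains via weak Poincar\'e inequalities with application to
pseudo-marginal MCMC. \emph{Ann. Statist.} \textbf{50} 3592--3618.
Numbering as in arXiv:2112.05605.

\bibitem[Andrieu et~al.(2022b)]{alpwb}
Andrieu, C., Lee, A., Power, S. and Wang, A.~Q. (2022b).
Poincar\'e inequalities for Markov chains: a meeting with Cheeger, Lyapunov and
Metropolis. arXiv:2208.05239.

\bibitem[Andrieu et~al.(2018)]{alv}
Andrieu, C., Lee, A. and Vihola, M. (2018).
Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of
particle Gibbs samplers. \emph{Bernoulli} \textbf{24} 842--872.

\bibitem[Andrieu and Vihola(2016)]{av}
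Andrieu, C. and Vihola, M. (2016).
Establishing some order amongst exact approximations of MCMCs.
\emph{Ann. Appl. Probab.} \textbf{26} 2661--2696.

\bibitem[Caracciolo et~al.(1990)]{cps}
Caracciolo, S., Pelissetto, A. and Sokal, A.~D. (1990).
Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints.
\emph{J. Stat. Phys.} \textbf{60} 1--53.

\bibitem[Gagnon and Maire(2024)]{gm}
Gagnon, P. and Maire, F. (2024).
An asymptotic Peskun ordering and its application to lifted samplers.
\emph{Bernoulli} \textbf{30} 2301--2325. arXiv:2003.05492.

\bibitem[Peskun(1973)]{peskun}
Peskun, P.~H. (1973).
Optimum Monte-Carlo sampling using Markov chains.
\emph{Biometrika} \textbf{60} 607--612.

\bibitem[Sherlock(2018)]{sherlock}
Sherlock, C. (2018).
Reversible Markov chains: variational representations and ordering.
arXiv:1809.01903.

\end{thebibliography}

\appendix

\section{Proofs of the results and a standard lemma}\label{sec:proofs}

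\subsection{The ordering}\label{sec:proofs_main}

We begin with the standard variational description of $\sigma_i$, and include its
proof for completeness.

\begin{Lemma}\label{lem:var}
Let $f$ be standardized. Then $\ip fh\le\sigma_i\,\D_i(h)^{1/2}$ for every function
$h$, and there is a function $g$ with $\pi g=0$, $\D_i(g)=1$ and $\ip fg=\sigma_i$.
\end{Lemma}

\begin{proof}
The series $u:=\sum_{k\ge0}P_i^kf$ converges because the chain is finite,
irreducible and aperiodic. It satisfies $\pi u=0$ and $(I-P_i)u=f$. Since
$\vara(f,P_i)=1+2\sum_{k\ge1}\ip f{P_i^kf}=2\ip fu-1$,
\begin{equation}\label{eq:poisson}
 \sigma_i^2=\ip fu=\D_i(u).
\end{equation}
The operator $I-P_i$ is self-adjoint and positive semi-definite, so the
Cauchy--Schwarz inequality gives
$\ip fh=\ip{(I-P_i)u}{h}\le\D_i(u)^{1/2}\D_i(h)^{1/2}$. For the second claim, take
$g=u/\sigma_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
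Let $g$ be given by Lemma~\ref{lem:var} for $P_1$. Then $\|g\|_2^2\le1/\lambda_1$
by the definition of the gap. If $\eta=0$, then $\D_2(g)\le1/\omega$, and the lemma
gives $\sigma_1=\ip fg\le\sigma_2/\sqrt\omega$. Otherwise, put $M:=s/\sqrt\eta$ and
\[
 h:=\max\{-M,\min\{g,M\}\}.
\]

For $(x,y)\in S^2$ we use the ordering of the kernels and
$|h(x)-h(y)|\le|g(x)-g(y)|$. By stationarity, the remaining pairs have mass at most
$2\eta$ under $\pi(x)P_2(x,y)$, and for them we use $|h(x)-h(y)|\le2M$. Thus
\begin{equation}\label{eq:one}
 \D_2(h)\le\frac{\D_1(g)}\omega+\frac12(2\eta)(2M)^2=\frac1\omega+4s^2 .
\end{equation}

Next, $|g-h|\le|g|\,\mathbf 1_{\{|g|>M\}}\le M^{-\theta}|g|^{1+\theta}$.
H\"older's inequality with the conjugate exponents $2+\delta$ and $2/(1+\theta)$
gives
\begin{equation}\label{eq:two}
 \ip f{g-h}\le M^{-\theta}\,\|f\|_{2+\delta}\,\|g\|_2^{1+\theta}
 \le\frac r{s^\theta}.
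\end{equation}

Finally, Lemma~\ref{lem:var} for $P_2$ gives
\[
 \sigma_1=\ip fh+\ip f{g-h}\le\sigma_2\,\D_2(h)^{1/2}+\ip f{g-h},
\]
and \eqref{eq:finite} follows from \eqref{eq:one} and \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asymptotic}]
Divide \eqref{eq:finite} by $\sigma_2\ge1/\sqrt2$, let $n\to\infty$, and then let
$s\to0$. Squaring gives \eqref{eq:limsup}. The number
$\kappa:=\frac12\{1/(\overline\omega-\epsilon)+1/\overline\omega\}$ exceeds
$1/\overline\omega$, so for all large $n$,
\[
 \vara(f_n,P_{1,n})\le\kappa\,\vara(f_n,P_{2,n})+\kappa-1 .
\]
This implies \eqref{eq:order}, because $\kappa\le1/(\overline\omega-\epsilon)$ and
variances are non-negative.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gm}]
We have $\eta_n\le\zeta_n\le1$. Indices with $\zeta_n=0$ have $r_n=0$ and may be
ignored. Since $\lambda_1(n)\ge\ulambda(n)$, condition \eqref{eq:gap} gives
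$1/\lambda_1(n)=o(\zeta_n^{-(\theta-\gamma)/3})$. Substituting the hypotheses into
\eqref{eq:r} yields $r_n=o(\zeta_n^{\,\beta})$, where $\beta$ equals
\[
 \frac{(2-\theta)(\theta-\gamma)}6,\qquad
 \frac{(5-\theta)(\gamma^*-\gamma)}6,\qquad
 \frac\theta2-\gamma
\]
in cases (i), (ii) and (iii), respectively. In each case $\beta\ge0$, so $r_n\to0$
and Theorem~\ref{thm:asymptotic} applies.
\end{proof}

\subsection{The example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
\emph{Variances.} Let $k_i:=1/(2+i)$ and
\[
 \big(u_i(0),\ldots,u_i(5)\big):=
 \left(2,\ 0,\ \frac1{\sqrt t},\ \frac{1+k_i}{\sqrt t},\
 \frac{1+2k_i}{\sqrt t},\ \frac{2+2k_i}{\sqrt t}\right).
\]
Substitution shows that $\sum_yc_i(x,y)\{u_i(x)-u_i(y)\}=\pi(x)F(x)$ at each state;
at $x=2$ and $x=4$ this is the identity $(2+i)k_i=1$. Hence $(I-P_{i,n})u_i=F$.
Solutions of this equation differ by constants and $\pi F=0$, so
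\eqref{eq:poisson} gives
\[
 \|F\|_2^2\,\sigma_i^2=\ip F{u_i}=3+2k_i .
\]
This equals $11/3$ for $i=1$ and $7/2$ for $i=2$, and the ratio is $22/21$. Since
$1+\epsilon\le1/(1-\epsilon)$, inequality \eqref{eq:order} with $\overline\omega=1$
would bound this ratio by $1/(1-\epsilon)$, which is smaller than $22/21$ when
$\epsilon<1/22$.

\emph{Spectral gaps.} For any $g$, the form $\D_i(g)$ is the sum of
$c_i(x,y)\{g(x)-g(y)\}^2$ over the six edges. Thus $\{g(0)-g(1)\}^2\le4\D_i(g)$.
Each $x\ge2$ is joined to state $1$ by a path of at most three edges, each of
weight at least $t$, so $\{g(x)-g(1)\}^2\le3\D_i(g)/t$ by the Cauchy--Schwarz
inequality. Therefore
\[
 \|g-\pi g\|_2^2\le\sum_x\pi(x)\{g(x)-g(1)\}^2
 \le\left(2+\frac{3(12t+m)}t\right)\D_i(g)\le41\,t^{-a}\,\D_i(g).
\]
For $x\in S$ the paths can be chosen to avoid state $3$. The same bound then holds
for the restricted kernels, whose masses and edge weights on $S$ are those above
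divided by the common factor $\pi(S)$.

\emph{Moments.} We have $\|F\|_2^2\ge1/(4w)\ge1/2$, and $F(0)$ and $F(1)$ are
bounded in $n$. The only other non-zero value of $F$ satisfies
$\pi(5)^{1/(2+\delta)}F(5)=t^{1/2}m^{-(1+\theta)/2}=t^{-b}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
We use Proposition~\ref{prop:example}. For (i) and (iii), take $a=0$. The four gaps
are then at least $1/41$ and $\|f_n\|_{2+\delta}=O(t^{-\theta/2})$. Hence
$r_n=O(1)$, and \eqref{eq:moment} holds for every $\gamma>\theta/2$.

For (ii), condition \eqref{eq:moment} holds if $b<\gamma$, and \eqref{eq:gap} holds
if $3a<\theta-\gamma$. Together these requirements read
\[
 \frac{\theta-2\gamma}{1+\theta}<a<\frac{\theta-\gamma}3 .
\]
The upper endpoint lies in $(0,1)$, and it exceeds the lower endpoint exactly when
$\gamma>\gamma^*$. A suitable $a\in[0,1)$ therefore exists.
\end{proof}

\end{document}
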